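# A Nehari Theorem for Distributed $\mathcal H_\infty$ Control over Planar Networks with Players on Few Faces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nehari's theorem identifies the distance from a transfer matrix to the stable causal systems with a Hankel norm. We prove an approximate version for controllers subject to communication delays. Suppose that $n$ players lie on $k$ faces of a strongly connected planar network with positive integer link delays, and that the largest delay between players is $N$. Then the distance to the delay-constrained systems equals the largest of at most $n^2$ explicit Hankel norms, up to a factor $O(k\log^5(nN))$ that is independent of the system order and the signal dimensions. An approximant achieving this bound is built from centralized Nehari solutions and an array of lossless junctions. The result extends to model matching with weights that are one-sided invertible on the unit circle, at the cost of their condition numbers. A logarithmic factor is unavoidable, and over general networks the worst-case factor is $n^{1/2-o(1)}$.

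## I. Introduction

Quadratic invariance [2] turns distributed controller synthesis into model matching over a subspace. The resulting problem is convex, but convexity does not explain which features of the network limit performance.

For the $\mathcal H_2$ norm, explicit solutions are available under delay constraints [3] and, for state feedback, under combined delay and sparsity constraints [4]. Less is known for the $\mathcal H_\infty$ norm. Nested sparsity patterns admit a linear matrix inequality (LMI) solution [5], while other patterns can force optimal controllers to be irrational [6]. For strongly connected communication graphs, Matni [1] splits the controller into a local finite impulse response (FIR) filter and a delayed global part, and eliminates the global part by Nehari's theorem. The filter remains as a decision variable inside a Hankel norm and is found by an LMI. That paper closes by asking for a more direct way to obtain it.

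We ask whether the filter can be eliminated as well, leaving Hankel norms of the problem data alone. There are natural candidates. Give each player its own present time, so that no player's future can influence another player's past. The gain from future inputs to past outputs is then a lower bound on the achievable error. We call such a choice of times a *cut*.

In operator theory, the sufficiency of these bounds up to a constant is called hyperreflexivity. They are exact for totally ordered information, by Arveson's distance formula [8]. They can be arbitrarily loose for partial orders [9], [10], and Nehari's theorem has recently been shown to fail on the bidisc [12]. Positive results such as [11] rely on bounded projections that delete matrix entries. Under delay constraints, deleting inadmissible coefficients can lose a power of $n$, even when all players lie on one face of a planar network (Section V).

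Our main result, Theorem 2, is that at most $n^2$ cuts determine the optimal error up to a factor $O(k\log^5(nN))$ when the players lie on $k$ faces of a planar network. The hypothesis with $k=1$ is the one in the Okamura–Seymour theorem on flows and cuts [13]. To our knowledge, no bound better than the elementary $\sqrt n$ was available for this class.

The proof places the inadmissible coefficients in a rectangular array of lossless junctions. Each coefficient is reproduced by a path with one turn. Planarity forces paths with more turns to accumulate extra delay, so that they contribute little across the cuts. Ordered products of $2\times2$ matrices were used by Fournier [14] to interpolate lacunary Fourier coefficients. The closest results we know are those of Yudin [15] and Fournier [16] on scalar Fourier coefficients lying exactly on a strictly convex curve. Repeated correction by a bounded approximant is also a standard device; see [17]. What is new here is an estimate that handles matrix coefficients at every distance from the admissible region, without strict convexity or spatial invariance.

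Unlike the test in [1], ours is approximate, and we have not optimized its constants. It gives no improvement over $\sqrt n$ when the players occupy $\sqrt n$ or more faces.

Section II formulates the problem, and Section III reviews the centralized bounds. Section IV proves the main result. Section V gives examples and lower bounds, Section VI concludes, and the Appendix proves the lower bounds.

## II. Problem Formulation

### A. Notation and preliminaries

Time is discrete.

- $\mathcal{RL}_\infty$ is the space of real-rational transfer matrices without poles on the unit circle, and $\mathcal{RH}_\infty$ is its stable proper subspace.
- We write $G=\sum_{t\in\mathbb Z}G[t]z^{-t}$ and $G^\sim(z)=G(z^{-1})^\top$.
- $\Gamma_G=(G[t-s])_{t<0\le s}$ is the Hankel operator of $G$.
- $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the operator, trace and $\mathcal L_\infty$ norms.
- Matrices are partitioned by player. Each entry $G_{ij}$ is itself a matrix, of arbitrary dimensions, and $G_{ij}^\sim$ means $(G_{ij})^\sim$.
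- $C$ and $c$ are positive absolute constants whose values may change.

### B. Model matching subject to delay

A *network* is a finite, strongly connected directed graph with a positive integer delay on each link. Of its nodes, $n\ge2$ are players and the rest are relays. Let $d_{ij}$ be the least delay of a path from player $j$ to player $i$, with $d_{ii}=0$. Put
$$N=\max_{i,j}d_{ij},\qquad \ell=1+\lceil\log_2n\rceil,\qquad L=2+\lceil\log_2N\rceil .$$
The admissible systems are
$$\mathcal S=\{Q\in\mathcal{RH}_\infty:\ Q_{ij}[t]=0\text{ for }t<d_{ij}\}.$$
For a stable plant under which $\mathcal S$ is quadratically invariant, synthesis reduces [1], [2] to
$$\gamma_{\inf}=\inf_{Q\in\mathcal S}\|\mathcal T_1-\mathcal T_2Q\mathcal T_3\|_\infty .\tag{1}$$

**Definition 1.** A *$k$-face network* is a network whose underlying undirected graph has a planar drawing in which every player lies on the boundary of one of $k$ faces.

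Chains, rings, trees and all other outerplanar networks are one-face networks. So is any planar relay network with its players around the perimeter. Delays may differ between links and between the two directions of a link.

We first treat the following problem, and return to (1) in Section IV-C.

**Problem 1.** Given $R\in\mathcal{RL}_\infty$, estimate $\operatorname{dist}(R,\mathcal S)=\inf_{Q\in\mathcal S}\|R-Q\|_\infty$ by Hankel norms of $R$, and construct a $Q\in\mathcal S$ that meets the estimate.

## III. A Review of the Centralized Bounds

**Lemma 1 (Nehari's theorem; see [7]).** For $G\in\mathcal{RL}_\infty$, the minimum of $\|G-Q\|_\infty$ over $Q\in\mathcal{RH}_\infty$ is attained and equals $\|\Gamma_G\|$.

A *cut* is a vector $f\in\mathbb Z^n$ with $f_i-f_j\le d_{ij}$ for all $i,j$. Let $\Gamma_R^f$ be the Hankel operator of $(z^{f_i-f_j}R_{ij})$. It is the part of $R$ that maps inputs of each player $j$ at times $s\ge f_j$ to outputs of each player $i$ at times $t<f_i$. Define
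$$\mathcal S_f=\{Q\in\mathcal{RL}_\infty:\ Q_{ij}[t]=0\text{ for }t<f_i-f_j\}.$$
This space is $\mathcal{RH}_\infty$ with the players' clocks shifted, and it contains $\mathcal S$. Lemma 1 gives $\operatorname{dist}(R,\mathcal S_f)=\|\Gamma_R^f\|$, so
$$\beta(R):=\max_f\|\Gamma_R^f\|\le\operatorname{dist}(R,\mathcal S).\tag{2}$$

**Lemma 2.** Let $I,J$ be nonempty sets of players, and let $r_i,c_j$ be integers with $a_{ij}:=r_i+c_j\le d_{ij}$ on $I\times J$. Let $g$ be the Hankel norm of $(z^{a_{ij}}R_{ij})_{I\times J}$. Then:

1. There is $E\in\mathcal{RL}_\infty$ on $I\times J$ with $\|E\|_\infty=g$ and $(R-E)_{ij}[t]=0$ for $t<a_{ij}$.
2. The vector $f_v=\min_{j\in J}(d_{vj}-c_j)$ is a cut, and $g\le\|\Gamma_R^f\|$.

*Proof.* For 1), apply Lemma 1 and undo the diagonal shifts, which preserve the norm. For 2), $f$ is a cut by the triangle inequality. It satisfies $f_i\ge r_i$ on $I$ and $f_j\le-c_j$ on $J$, so the Hankel operator defining $g$ is a submatrix of $\Gamma_R^f$. ∎

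A single row always has $d_{ij}$ of the form $r_i+c_j$. Applying the lemma to each row and stacking the errors gives, for every network,
$$\operatorname{dist}(R,\mathcal S)\le\sqrt n\,\beta(R).\tag{3}$$

## IV. A Nehari Theorem Subject to Delays

### A. The Monge case

Call $I\times J$ a *Monge block* if $I$ and $J$ can be ordered so that
$$d_{ij}+d_{i'j'}-d_{ij'}-d_{i'j}\ge0\qquad(i\le i',\ j\le j').\tag{4}$$
Throughout this subsection we fix such a block, number its rows and columns from 1, and restrict $R$ and $\mathcal S$ to it.

A *box* is a product of intervals $[i,i']\times[j,j']$, and its *mass* is the left side of (4). The mass of a box is the sum of the masses of the $2\times2$ boxes that it contains.

For a *pivot* $(p,q)\in I\times J$, write
$$a_{ij}=d_{iq}+d_{pj}-d_{pq},\qquad \delta_{ij}=d_{ij}-a_{ij}.$$
On the quadrant $i\ge p$, $j\ge q$, the number $\delta_{ij}$ is the mass of $[p,i]\times[q,j]$. Hence $a_{ij}\le d_{ij}$ there. Let $b_{pq}(R)$ be the Hankel norm of $(z^{a_{ij}}R_{ij})_{i\ge p,\,j\ge q}$, and set
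$$b(R)=\max_{p,q}b_{pq}(R).$$
This is a seminorm, and $b(R)\le\|R\|_\infty$.

**Theorem 1.** On a Monge block, for every $R\in\mathcal{RL}_\infty$ there is $Q\in\mathcal S$ with
$$\|R-Q\|_\infty\le C\,\ell^{5/2}L^{3/2}\,b(R).$$

The proof uses three lemmas. The first isolates coefficients that are early by comparable amounts. Define the *lead* of the coefficient $R_{ij}[t]$ to be $\sigma=d_{ij}-t$. A coefficient is inadmissible exactly when $\sigma\ge1$. For a function $\psi$ and a width $w>0$, let $\psi_wR$ have coefficients $\psi(\sigma/w)R_{ij}[t]$.

**Lemma 3.** Let $\psi$ be smooth and supported in $[1/2,2]$. On every box of mass at most $w$, the $\mathcal L_\infty$ norm of $\psi_wR$ is at most $C_\psi b(R)$, where $C_\psi$ depends only on $\psi$.

*Proof.* We start with two facts about a box of mass $\mu$.

First, for $s>0$, its rows can be split to form at most $1+\mu/s$ boxes of mass at most $s$. Choose maximal row intervals greedily. Each interval except the last, together with the next row, has mass greater than $s$, and these masses sum to at most $\mu$.

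Second, entrywise multiplication by $(e^{\mathrm i\eta d_{ij}})$ on the box has norm at most $e^{|\eta|\mu}$. To see this, pivot at the first row and column of the box. The term $a_{ij}$ contributes only diagonal unitaries. The matrix $\delta$ is a nonnegative combination, of total weight $\mu$, of matrices $(1_{i\ge u}1_{j\ge v})$. Entrywise multiplication by $\delta$ therefore has norm at most $\mu$, and the exponential series gives the claim.

Together these facts show that, on a box of mass at most $w$, entrywise multiplication by $(e^{\mathrm i\xi d_{ij}/w})$ has norm at most $e(1+|\xi|)$. Now write
$$\psi(\sigma/w)=\int\hat\psi(\xi)\,e^{\mathrm i\xi d_{ij}/w}\,e^{-\mathrm i\xi t/w}\,d\xi .$$
The last factor only rotates $z$. Hence $\|\psi_wE\|_\infty\le C_\psi\|E\|_\infty$ for every $E$ on such a box.

Finally, split the given box into at most three boxes of mass at most $w/2$. On each, pivot at the first row and column. Lemma 2 gives $E$ with $\|E\|_\infty\le b(R)$ such that all nonzero coefficients of $R-E$ have lead at most $\delta_{ij}\le w/2$. Thus $\psi_wR=\psi_wE$ on that box, and the result follows. ∎

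The second lemma turns bounds on boxes into bounds on exponentially damped products.

**Lemma 4.** Fix a pivot $(p,q)$ and put $F_{ij}=\delta_{ij}/w$. Let $A,B$ be constant complex matrices of norm at most $h$ on every box of mass at most $w$. Let $u_i,v_j$ be scalars of modulus at most one. With the free row indices in $\{i\ge p\}$ and the free column indices in $\{j\ge q\}$,
$$\big\|(e^{-F_{ij}}A_{ij})_{i,j}\big\|\le5\ell h,\tag{5}$$
$$\Big\|\Big(\sum_{i<p}u_i\,e^{-|F_{ij}-F_{ij'}|}B_{ij'}^*A_{ij}\Big)_{j',j}\Big\|\le(5\ell h)^2,\tag{6}$$
$$\Big\|\Big(\sum_{j\ge q}v_j\,e^{-|F_{i'j}-F_{ij}|}A_{i'j}B_{ij}^*\Big)_{i',i}\Big\|\le(5\ell h)^2.\tag{7}$$

*Proof.* Let $i$ range over the rows on one side of the pivot, either $i<p$ or $i\ge p$. For each $i$, the function $j\mapsto F_{ij}$ is monotone. Moreover, $w|F_{ij}-F_{ij'}|$ is the mass of the box spanned by rows $i,p$ and columns $j,j'$.

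For each $i$, let $\mathcal J_i$ be a family of disjoint column intervals on each of which $F_{ij}$ varies by at most one. We claim that for every vector $x$,
$$\sum_i\sum_{J'\in\mathcal J_i}\Big\|\sum_{j\in J'}A_{ij}x_j\Big\|^2\le2\ell^2h^2\|x\|^2.\tag{8}$$
We use the Rademacher–Menshov decomposition. Split each $J'$ into at most $2\ell$ dyadic intervals and apply Cauchy–Schwarz. A given dyadic interval $K$ occurs at most once for each row. The rows for which it occurs lie, with $K$, in one box of mass at most $w$, namely the box spanned by $p$ and the farthest such row. The left side of (8) is therefore at most $2\ell h^2\sum_K\|x_K\|^2$. There are at most $\ell$ dyadic lengths, so (8) follows.

Let $e_+(y)=e^{-y}1_{y\ge0}$, and for real $s$ define
$$(V_s^Ax)_i=\sum_{j\ge q}e_+(F_{ij}-s)A_{ij}x_j .$$
The function $e_+$ is a positive mixture of indicators of intervals $\Delta=[m,m+\alpha)$, with integer $m\ge0$ and $0<\alpha\le1$. The total weight is $\sum_{m\ge0}e^{-m}<2$. For fixed $\Delta$ and $s$, the sets $\{j:F_{ij}-s-r\in\Delta\}$, $r\in\mathbb Z$, form a family to which (8) applies. Minkowski's inequality gives
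$$\sum_{r\in\mathbb Z}\|V^A_{s+r}x\|^2\le8\ell^2h^2\|x\|^2.\tag{9}$$

For the side $i\ge p$, the matrix in (5) is $V_0^A$, so (5) follows. Integrating (9) over $s\in[0,1)$ gives $\int_{\mathbb R}\|V_s^Ax\|^2ds\le8\ell^2h^2\|x\|^2$. Since
$$e^{-|y-y'|}=2\int_{\mathbb R}e_+(y-s)\,e_+(y'-s)\,ds,$$
the matrix in (6) equals $2\int(V_s^B)^*\operatorname{diag}(u)V_s^A\,ds$, formed on the side $i<p$. Its norm is at most $16\ell^2h^2$. The argument is valid on either side of the pivot, and exchanging rows with columns gives (7). ∎

We next construct the array. Let $X$ be a real Laurent polynomial matrix on the block. Take one wire for each row and one for each column, of the corresponding signal dimensions. At the crossing of row wire $i$ and column wire $j$, place the junction
$$\Theta_{ij}=(I+\tfrac12\Omega_{ij})(I-\tfrac12\Omega_{ij})^{-1},\qquad \Omega_{ij}=\begin{bmatrix}0&X_{ij}\\-X_{ij}^\sim&0\end{bmatrix}.$$
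It acts as the identity on all other wires. Apply the junctions in increasing lexicographic order of $(i,j)$, and let $U(X)$ be the resulting transfer matrix from column inputs to row outputs.

Each $\Omega_{ij}$ is skew-Hermitian on the unit circle, so each junction is unitary there. Thus, whatever the norm of $X$,
$$U(X)\in\mathcal{RL}_\infty,\qquad\|U(X)\|_\infty\le1.\tag{10}$$
The third lemma shows that $U(X)$ is close to $X$ in the seminorm $b$.

**Lemma 5.** Let $X^\pm$ have coefficients $e^{\pm\sigma/w}X_{ij}[t]$. Suppose that $X$, $X^+$ and $X^-$ have $\mathcal L_\infty$ norm at most $h$ on every box of mass at most $w$. If $h\le c/\ell^2$ for a sufficiently small absolute $c$, then
$$b\big(U(X)-X\big)\le C\ell^5h^3.$$

*Proof.* **Path expansion.** A single entry is a box of mass zero, so $\|\Omega_{ij}\|_\infty\le h<1$. The series $\Theta_{ij}=I+\sum_{r\ge1}2^{1-r}\Omega_{ij}^r$ therefore converges absolutely in $\mathcal L_\infty$.

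Let $\tau(y)$ equal $1$, $\frac12$ or $0$ according as $y>0$, $y=0$ or $y<0$. Multiplying the finitely many series gives $U(X)=\sum_{m\ge1}(-1)^{m-1}U_m$, where
$$(U_m)_{ij}=\sum\ \Big[\prod_{r=1}^{m-1}\tau(i_{r+1}-i_r)\,\tau(j_{r+1}-j_r)\Big]\,X_{i_mj_m}X^\sim_{i_{m-1}j_m}\cdots X^\sim_{i_1j_2}X_{i_1j_1}.\tag{11}$$
The sum is over all indices with $j_1=j$ and $i_m=i$. Indeed, a signal alternates between column and row wires and visits junctions in nondecreasing order, and each immediate repetition of a junction has weight $\frac12$. In particular, $U_1=X$.

**Moving off the unit circle.** Fix a pivot $(p,q)$. For a Laurent polynomial $G$ and $\rho>1$, the operator $\Gamma_G$ is the Hankel operator of $G(\rho z)$ multiplied by the diagonal contractions $(\rho^t)_{t<0}$ and $(\rho^{-s})_{s\ge0}$. Hence
$$b_{pq}(U_m)\le\sup_{|z|=e^{1/w}}\big\|\big(z^{a_{ij}}(U_m)_{ij}(z)\big)_{i\ge p,\,j\ge q}\big\|.\tag{12}$$
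Because $a_{ij}$ is a row term plus a column term, the matrix in (12) is obtained from (11) by replacing each $X_{ij}$ with $\tilde X_{ij}=z^{a_{ij}}X_{ij}$. At $z=e^{1/w+\mathrm i\omega}$, the identity $a_{ij}-t=\sigma-\delta_{ij}$ gives
$$\tilde X_{ij}(z)=e^{-F_{ij}}A_{ij},\qquad \tilde X_{ij}^\sim(z)=e^{F_{ij}}B_{ij}^*,$$
where $A_{ij}=e^{\mathrm i\omega a_{ij}}X^+_{ij}(e^{\mathrm i\omega})$ and $B_{ij}=e^{\mathrm i\omega a_{ij}}X^-_{ij}(e^{\mathrm i\omega})$. These matrices satisfy the hypothesis of Lemma 4.

**Use of the Monge inequality.** A contributing path has $q\le j_1\le\dots\le j_m$ and $i_1\le\dots\le i_m$, with $i_m\ge p$. Let $s$ be the first index with $i_s\ge p$. The exponential factors along the path multiply to $e^{-\Phi}$, where
$$\Phi=\sum_{r<s}\big(F_{i_rj_r}-F_{i_rj_{r+1}}\big)+F_{i_sj_s}+\sum_{r=s}^{m-1}\big(F_{i_{r+1}j_{r+1}}-F_{i_rj_{r+1}}\big).\tag{13}$$
By (4), $F_{ij}$ is nonincreasing in $j$ when $i<p$, and nondecreasing in $i$ when $j\ge q$. Every difference in (13) is therefore nonnegative, and we may replace it by its absolute value.

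**Separating the indices.** Fix $s$, and restrict the sum to $i_r<p$ for $r<s$, to $i_r\ge p$ for $r\ge s$, and to $j_r\ge q$ for all $r$. For integers $|y|<n$,
$$\tau(y)=\int_{-\pi}^{\pi}e^{\mathrm i\theta y}\,d\nu(\theta),\qquad d\nu=\Big(\frac12+\sum_{r=1}^{n-1}e^{-\mathrm ir\theta}\Big)\frac{d\theta}{2\pi}.$$
The total variation of $\nu$ is at most $C_1\ell$ for an absolute constant $C_1$.

Substitute this formula for the $2m-2$ factors $\tau$. For fixed integration variables, they become unimodular functions of single indices. By (13), the path sum is then a matrix product. From right to left, it consists of $s-1$ matrices of type (6), one of type (5) and $m-s$ of type (7), with diagonal unitaries inserted. Summing over $s$ and maximizing over the pivot gives
$$b(U_m)\le m\,(C_1\ell)^{2m-2}(5\ell h)^{2m-1}.$$
If $5C_1\ell^2h\le\frac12$, the sum of these bounds over $m\ge2$ is at most $C\ell^5h^3$. Since $b$ is continuous in the $\mathcal L_\infty$ norm, the lemma follows. ∎

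*Proof of Theorem 1.* We show that every $R\in\mathcal{RL}_\infty$ has a decomposition in $\mathcal{RL}_\infty$ of the form
$$R=E+Q+R',\qquad Q\in\mathcal S,\quad\|E\|_\infty\le C\ell^{5/2}L^{3/2}b(R),\quad b(R')\le\tfrac12b(R).\tag{14}$$
This is trivial if $b(R)=0$, so normalize to $b(R)=1$.

Apply Lemma 2 with pivot $(1,1)$ to obtain $E_0$ with $\|E_0\|_\infty\le1$, and set $R_0=R-E_0$. Then $b(R_0)\le2$. Every nonzero coefficient of $R_0$ has lead at most the mass of the whole block, which is at most $2N$.

Fix a smooth real function $\varphi$ supported in $[1/2,2]$ with $\sum_{r\in\mathbb Z}\varphi(2^{-r}y)=1$ for $y>0$. For the $L$ widths $w=1,2,\dots,2^{L-1}$, set $X_w=\varphi_wR_0$. These windows sum to one on leads $1,\dots,2N$, so
$$Q:=R_0-\sum_wX_w\in\mathcal S.$$

Apply Lemma 3 to $\varphi(y)$ and $e^{\pm y}\varphi(y)$. It shows that $\epsilon X_w$ satisfies the box hypothesis of Lemma 5 with $h=C\epsilon$. Take $\epsilon=c\,\ell^{-5/2}L^{-1/2}$ and define
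$$E=E_0+\frac1\epsilon\sum_wU(\epsilon X_w),\qquad R'=\frac1\epsilon\sum_w\big(\epsilon X_w-U(\epsilon X_w)\big).$$
Then $R=E+Q+R'$. By (10), $\|E\|_\infty\le1+L/\epsilon$. By Lemma 5, $b(R')\le CL\ell^5\epsilon^2$, which is at most $\frac12$ for small $c$. This proves (14).

Apply (14) to the successive remainders $\ell$ times. The error bounds form a geometric series, and the last remainder $R''$ has $b(R'')\le b(R)/n$. The pivot $(i,1)$ has $a_{ij}=d_{ij}$ along row $i$. Lemma 2, applied row by row, therefore approximates $R''$ by an element of $\mathcal S$ with error at most $\sqrt n\,b(R'')\le b(R)$. The sum of these finitely many admissible terms is the required $Q$. ∎

The construction can be summarized as follows.

1. Subtract the error of one centralized Nehari problem.
2. Add the admissible coefficients of the result to $Q$, and split the others into the FIR matrices $X_w$.
3. Form the arrays $U(\epsilon X_w)$ and the new remainder $R'$.
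4. After $\ell$ rounds of steps 1–3, solve one Nehari problem per row.

### B. Planar networks

**Theorem 2.** Every $k$-face network has a family $\mathcal F$ of at most $n^2$ cuts, independent of $R$, with the following property. For every $R\in\mathcal{RL}_\infty$ there is $Q\in\mathcal S$ such that
$$\max_{f\in\mathcal F}\|\Gamma_R^f\|\le\operatorname{dist}(R,\mathcal S)\le\|R-Q\|_\infty\le\kappa\max_{f\in\mathcal F}\|\Gamma_R^f\|,\qquad\kappa=Ck\,\ell^{7/2}L^{3/2}.$$

We reduce this to Theorem 1 by the path-crossing argument familiar from planar shortest-path algorithms [18]. Assign each player to one of the $k$ faces on which it lies. A *layer* is a family of blocks with disjoint row sets and disjoint column sets.

**Lemma 6.** Let $A$ and $B$ be the sets of players assigned to two faces, possibly the same face. Then $A\times B$ can be partitioned into at most $4\ell+1$ layers of Monge blocks.

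*Proof.* Draw the network on the sphere. Remove a small open disc from each face in question, and join the assigned players to its rim by disjoint arcs inside the face. Number $B$ in order along its rim.

Suppose each row $i$ is given an interval $J_i\subset B$. Split $J_i$ into its maximal dyadic subintervals, and let $I_K$ be the set of rows for which $K$ is one of the pieces. Among the pieces of $J_i$ of a given length, at most one is the left half of its dyadic parent and at most one is the right half. The blocks $I_K\times K$ thus form at most $2\ell$ layers. We will give each row two intervals, for a total of $4\ell$ layers.

*Same face.* Use the intervals $\{j<i\}$ and $\{j>i\}$, and one more layer for the diagonal entries. In each block $I_K\times K$, all rows lie on the same side of $K$. For rows $i<i'$ and columns $j<j'$, the pairs $(i,j)$ and $(i',j')$ interlace on the rim. Shortest paths $j\to i$ and $j'\to i'$ must therefore share a node. Exchanging their tails gives (4).

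*Different faces.* Add any missing reverse links with delay greater than $N$. This does not change $d$. Lift the drawing from the annulus to its universal cover, which is a strip. The lifted graph is strongly connected, because some cycle separates the two faces. The lifts of $A$ are ordered along one edge of the strip, and those of $B$ along the other.

Let $D(x,y)$ be the delay from a lift $y$ of a player in $B$ to a lift $x$ of a player in $A$. Path crossing gives
$$D(x',y)+D(x,y')\ge D(x,y)+D(x',y')\qquad(x<x',\ y<y').\tag{15}$$
Identify $B$ with $|B|$ consecutive lifts. Let $x_i(y)$ be the leftmost lift of $i$ that minimizes $D(\cdot,y)$. It exists because link delays are positive, and $d_{ij}=D(x_i(j),j)$.

By (15), $x_i(y)$ is nondecreasing in $y$. Advancing $y$ by one period advances $x_i(y)$ to the next lift of $i$. Hence $x_i$ takes at most two values on $B$, each on an interval. Use these two intervals. On each resulting block, $d$ is a submatrix of $D$. Ordering the rows by their lifts from right to left turns (15) into (4). ∎

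*Proof of Theorem 2.* Partition all ordered pairs of players using Lemma 6. Each pair is a pivot of exactly one Monge block. Lemma 2 associates with it a cut $f$ satisfying $b_{pq}(R)\le\|\Gamma_R^f\|$ for every $R$. Let $\mathcal F$ consist of these cuts. The lower bound follows from (2).

For the upper bound, apply Theorem 1 to each block. The error on a layer has norm equal to the largest error on its blocks. Summing the layers for a pair of faces costs a factor $4\ell+1$. A $k\times k$ block matrix has norm at most $k$ times that of its largest block, which gives the stated $\kappa$. ∎

### C. General $\mathcal T_2$ and $\mathcal T_3$

For a cut $f$, let $\gamma_f$ be the value of (1) with $\mathcal S_f$ in place of $\mathcal S$. After shifting clocks, this is a centralized model matching problem.

Assume that $\mathcal T_2$ has full column rank and $\mathcal T_3$ has full row rank on the unit circle. Their pointwise pseudoinverses $\mathcal T_2^\dagger$ and $\mathcal T_3^\dagger$ then lie in $\mathcal{RL}_\infty$. Put
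$$\chi=\|\mathcal T_2\|_\infty\|\mathcal T_2^\dagger\|_\infty\|\mathcal T_3\|_\infty\|\mathcal T_3^\dagger\|_\infty .$$

**Theorem 3.** Under these rank assumptions, on a $k$-face network, $\gamma_{\rm cut}=\max_{f\in\mathcal F}\gamma_f$ satisfies
$$\gamma_{\rm cut}\le\gamma_{\inf}\le(2+\kappa\chi)\,\gamma_{\rm cut}.$$
The upper bound is met by the $Q$ of Theorem 2 for $R=\mathcal T_2^\dagger\mathcal T_1\mathcal T_3^\dagger$.

*Proof.* The lower bound holds because $\mathcal S\subset\mathcal S_f$. For $Q_f\in\mathcal S_f$, let $E=\mathcal T_1-\mathcal T_2Q_f\mathcal T_3$. Then
$$R-Q_f=\mathcal T_2^\dagger E\mathcal T_3^\dagger,\qquad \mathcal T_1-\mathcal T_2R\mathcal T_3=E-(\mathcal T_2\mathcal T_2^\dagger)E(\mathcal T_3^\dagger\mathcal T_3).$$
The first identity gives $\|\Gamma_R^f\|\le\|\mathcal T_2^\dagger\|_\infty\|\mathcal T_3^\dagger\|_\infty\gamma_f$. The factors in parentheses are orthogonal projections, so the second gives $\|\mathcal T_1-\mathcal T_2R\mathcal T_3\|_\infty\le2\gamma_{\rm cut}$. Theorem 2 yields $\|\mathcal T_2(R-Q)\mathcal T_3\|_\infty\le\kappa\chi\gamma_{\rm cut}$. Adding these two bounds completes the proof. ∎

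The output feedback example in [1] has weights of the form $\mathcal T_2=\begin{bmatrix}G\\ I\end{bmatrix}$ and $\mathcal T_3=\begin{bmatrix}H&I\end{bmatrix}$. For such weights, $\chi^2\le(1+\|G\|_\infty^2)(1+\|H\|_\infty^2)$. Thus $\chi$ stays bounded as the network grows, provided the open loop gains do.

## V. Examples

We first show that deleting inadmissible coefficients cannot replace the array. Consider a grid with nodes $(u,v)$, where $0\le u\le m$ and $1\le v\le m+1$. The link $(u,v)\to(u+1,v)$ has delay $v$, the link $(u,v)\to(u,v+1)$ has delay 1, and the reverse links have delay $m^2+1$. For $1\le i,j\le m$, place sensor $j$ at $(0,j)$ and actuator $i$ at $(i,m+1)$. This is a one-face network with $N=O(m^3)$, and the delay from sensor $j$ to actuator $i$ is
$$d_{ij}=ij+m+1-j.$$

Let $R_{ij}=z^{-(d_{ij}-1)}$ on these pairs, and let $R$ vanish elsewhere. The centralized solution is $Q=R$. Deleting its inadmissible coefficients leaves $Q=0$, with error $\|R\|_\infty=m$.

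For a cut $f$, the operator $\Gamma_R^f$ has one unit entry for each actuator–sensor pair with $f_i-f_j=d_{ij}$, and no other nonzero entries. Since (4) is strict here, two such pairs cannot satisfy both $i<i'$ and $j<j'$. There are thus at most $2m-1$ of them, and $\beta(R)\le\sqrt{2m}$. Theorem 2 gives an admissible $Q$ with error $O(\sqrt m\log^5m)$.

The next result shows that the factor in Theorem 2 cannot be made constant for $k=1$, and that (3) has the correct exponent for unrestricted networks. Both statements allow the use of all cuts.

**Proposition 1.** The following hold with unit link delays and scalar signals.

1. On the bidirectional chain of $n$ players, some $R\notin\mathcal S$ satisfies $\operatorname{dist}(R,\mathcal S)\ge\frac{\log_2n}{520}\,\beta(R)$.
2. For all sufficiently large $n$, some network of $n$ players with $N=2$ and some $R\notin\mathcal S$ satisfy $\operatorname{dist}(R,\mathcal S)\ge\frac{\sqrt n}{(\log_2n)^{19}}\,\beta(R)$.

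## VI. Conclusion

When the players lie on a bounded number of faces of a planar network, at most $n^2$ centralized Hankel norms determine the distance to the delay-constrained systems up to a polylogarithmic factor. An array of lossless junctions converts these lower bounds into an admissible approximant, without an LMI for the FIR component. The same guarantee holds for model matching with well-conditioned weights. It fails by a power of $n$ on general networks.

Two questions remain. The optimal power of the logarithm is not determined here. We also do not know whether a polylogarithmic bound holds for planar networks with players at arbitrary nodes.

## References

[1] N. Matni, "Distributed control subject to delays satisfying an $\mathcal H_\infty$ norm bound," *Proc. IEEE CDC*, 2014. arXiv:1402.1559.

[2] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Automat. Control*, vol. 51, 2006.

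[3] A. Lamperski and J. C. Doyle, "The $\mathcal H_2$ control problem for quadratically invariant systems with delays," arXiv:1312.7724.

[4] A. Lamperski and L. Lessard, "Optimal decentralized state-feedback control with sparsity and delays," arXiv:1306.0036.

[5] C. W. Scherer, "Structured $H_\infty$-optimal control for nested interconnections: A state-space solution," arXiv:1305.1746.

[6] A. Megretski, "H-infinity optimal decentralized matching model is not always rational," arXiv:1305.5856.

[7] B. A. Francis, *A Course in $H_\infty$ Control Theory*. Springer, 1987.

[8] W. Arveson, "Interpolation problems in nest algebras," *J. Funct. Anal.*, vol. 20, 1975.

[9] K. R. Davidson and S. C. Power, "Failure of the distance formula," *J. London Math. Soc.*, vol. 32, 1985.

[10] D. R. Larson, "Hyperreflexivity and a dual product construction," *Trans. Amer. Math. Soc.*, vol. 294, 1986.

[11] G. K. Eleftherakis, R. H. Levene and I. G. Todorov, "Schur idempotents and hyperreflexivity," arXiv:1502.01530.

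[12] A. Limani, K.-M. Perfekt and E. Rydhe, "Carleson embeddings, weak factorisation and Hankel forms in the bidisc," arXiv:2612.24626.

[13] H. Okamura and P. D. Seymour, "Multicommodity flows in planar graphs," *J. Combin. Theory Ser. B*, vol. 31, 1981.

[14] J. J. F. Fournier, "An interpolation problem for coefficients of $H^\infty$ functions," *Proc. Amer. Math. Soc.*, vol. 42, 1974.

[15] V. A. Yudin, "Multidimensional versions of Paley's inequality," *Math. Notes*, vol. 70, 2001.

[16] J. J. F. Fournier, "Discrete Fourier restriction theorems in two dimensions," 2020.

[17] U. Haagerup and M. Musat, "On the best constants in noncommutative Khintchine-type inequalities," *J. Funct. Anal.*, vol. 250, 2007.

[18] J. Fakcharoenphol and S. Rao, "Planar graphs, negative weight edges, shortest paths, and near linear time," *J. Comput. System Sci.*, vol. 72, 2006.

[19] M. Tomamichel, S. Fehr, J. Kaniewski and S. Wehner, "A monogamy-of-entanglement game with applications to device-independent quantum cryptography," *New J. Phys.*, vol. 15, 2013.

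## Appendix: Proof of Proposition 1

### A. From constant matrices to delay problems

Let $X$ be a real matrix. Assign its rows to distinct players $i(a)$ with times $t_a$, and its columns to distinct players $j(b)$ with times $s_b$. Set $R_{i(a)j(b)}=X_{ab}z^{-(t_a-s_b)}$, with all other entries zero. Call $(a,b)$ *free* if $t_a-s_b\ge d_{i(a)j(b)}$. For every real $Y\ne0$ that vanishes on the free pairs,
$$\operatorname{dist}(R,\mathcal S)\ge\frac{\operatorname{tr}(Y^\top X)}{\|Y\|_1},\qquad\beta(R)\le\max\|X_{W\times V}\|,\tag{16}$$
where the maximum is over rectangles $W\times V$ containing no free pair.

For the first inequality, multiply the relevant entries of $R-Q$ by $z^{t_a-s_b}$, average over the unit circle, and pair with $Y$. For the second, $\Gamma_R^f$ is, apart from zero rows and columns, the direct sum over $u\in\mathbb Z$ of the restrictions of $X$ to
$$\{a:t_a+u<f_{i(a)}\}\times\{b:s_b+u\ge f_{j(b)}\}.$$
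These rectangles contain no free pair, because $f$ is a cut.

### B. The chain

Let $H=\lfloor\log_8n\rfloor$. Index rows and columns by words $a$ of $H$ letters $(\theta_r,x_r)\in\{0,1\}^2$, and put
$$i(a)=j(a)=1+\sum_r(4\theta_r+x_r)8^{H-r},\qquad t_a=\sum_r2x_r8^{H-r},\qquad s_a=t_a+1.$$
The pair $(a,b)$ is free exactly when both $t+i$ and $t-i$ are larger at $a$ than at $b$. Their base 8 digits are $4\theta+3x$ and $x-4\theta$, each taking distinct values in a range of width at most 7. The first differing letter therefore decides both comparisons. The pair is free exactly when that letter is $(\theta,1)$ in $a$ and $(\theta,0)$ in $b$, with the same $\theta$.

Take two orthonormal bases $\{v_{\theta,0},v_{\theta,1}\}$ of $\mathbb R^2$ at an angle of $45^\circ$. Let $\Pi$ be half the Gram matrix of these four vectors, which is an orthogonal projection. Define the increasing projections $E_r=I^{\otimes r}\otimes\Pi^{\otimes(H-r)}$, and set $X=\sum_{r=0}^HE_r$ and $Y=E_0$. Then $Y$ vanishes on the free pairs, and (16) gives $\operatorname{dist}(R,\mathcal S)\ge H+1$.

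Let $W\times V$ contain no free pair. Let $P_r$ project onto the words whose length-$r$ prefix occurs in both $W$ and $V$. Distinct prefixes of this kind have distinct strings $\theta$, since otherwise they would produce a free pair.

For $s\le r$, the matrix $P_rE_sP_r$ is a direct sum of principal submatrices of $\Pi^{\otimes(r-s)}$, each tensored with a projection. Each submatrix has at most one index per string $\theta$. Bounding its absolute row sums gives the overlap estimate (compare [19])
$$\|P_rE_s\|^2\le\big(\tfrac12+2^{-3/2}\big)^{r-s}=\rho^{2(r-s)},\qquad\rho=\cos(\pi/8).$$
Write $E_r=\sum_{s\le r}(E_s-E_{s-1})$ with $E_{-1}=0$. These differences are mutually orthogonal projections, so Young's convolution inequality gives
$$\sum_r\|P_rE_rx\|^2\le(1-\rho)^{-2}\|x\|^2\le173\|x\|^2.$$
If $y$ is supported on $W$ and $x$ on $V$, then $\langle y,E_rx\rangle=\langle P_rE_ry,P_rE_rx\rangle$, because $E_r$ preserves prefixes of length $r$. Cauchy–Schwarz now gives $\beta(R)\le173$. Since $H+1\ge\frac13\log_2n$, part 1 follows.

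### C. General networks

Let $M=\lfloor(n-1)/2\rfloor$, $\lambda=\lceil\log_2M\rceil$ and $m=\lambda^7$. Let $q$ be the power of two in $[\lambda^{10},2\lambda^{10})$.

Index the rows by the graphs $a\subset\mathbb F_q^2$ of $M$ distinct polynomials of degree less than $\lambda$. Each graph has $q$ points, and two graphs share fewer than $\lambda$ points. Index the columns by $M$ independent uniformly random functions $b:\mathbb F_q^2\to\{\pm1\}$. Set
$$Y_{ab}=\sum_{x\in a}b(x),\qquad X_{ab}=\operatorname{sign}Y_{ab}.$$
The matrix $Y$ is the product of an incidence matrix and a sign matrix. Their Frobenius norms give $\|Y\|_1\le Mq^{3/2}$.

Fix $m$ rows and one column $b$, and reveal $b$ on these rows in turn. Each row has at most $\lambda^8$ previously revealed points. By Hoeffding's inequality, their sum exceeds $\sqrt q$ in magnitude with probability at most $2e^{-\lambda^2/2}$. Otherwise, the remaining signs cancel that sum with conditional probability at least $c/\sqrt q$. This follows from Stirling's formula, since at least $q/2$ signs remain and $q$ is even. For large $M$, all $m$ entries are therefore nonzero with probability at most
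$$2me^{-\lambda^2/2}+(1-c/\sqrt q)^m\le M^{-3}.$$

The columns are independent, so the probability that some $m\times m$ submatrix has no zero entry is at most $M^{2m}M^{-3m}$. Each entry vanishes with probability $O(q^{-1/2})$. We can thus choose the columns so that no such submatrix exists and at least half the entries are nonzero.

Make each row and each column a player. Join $a$ and $b$ by a bidirectional link when $Y_{ab}=0$. Use one remaining player as a hub joined to all the others. Then $d_{ab}=1$ if $Y_{ab}=0$, and $d_{ab}=2$ otherwise. With $t_a=1$ and $s_b=0$, the free pairs are exactly the zeros of $Y$.

A rectangle with no free pair has a side shorter than $m$. Hence (16) gives
$$\beta(R)\le\sqrt{mM},\qquad\operatorname{dist}(R,\mathcal S)\ge\frac{M}{2q^{3/2}}.$$
The ratio is at least $c\sqrt M/\lambda^{18.5}$, which proves part 2. ∎
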